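# Exact matrix-free Isogeometric Analysis with rational or spline coefficients below the cost of Gauss quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $N$ tensor-product splines of order $p$ in $d$ variables, sum factorization applies the Gauss quadrature matrix to a vector with $O(p^{d+1}N)$ operations. We give two faster algorithms, neither of which approximates the operator. The first is for piecewise rational coefficients, as produced by a NURBS geometry. For every $\varepsilon>0$, it applies the Gauss matrix with $O(p^\varepsilon N)$ operations in exact arithmetic, setup included. It requires that, in one direction, each piece is divided into at least $p^\kappa$ equal elements, where $\kappa$ depends on $\varepsilon$, and it uses fast matrix multiplication. The second is for spline coefficients of at most the order and size of the trial space, and allows arbitrary knots. Given univariate tables, it applies the exactly integrated matrix with $O(p^{d/2+1}N)$ operations, and with $O(p^{d/2+\varepsilon}N)$ on sufficiently fine meshes if $d\ge2$. It rests on an exact formula with $O(p^{d/2}N)$ terms for the integral of a product of three splines. For maximally smooth splines on at least $3p$ elements per direction, every exact quadrature rule needs $\Omega(p^dN)$ nodes.

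## 1 Introduction

Isogeometric Analysis [1] discretizes partial differential equations with the spline spaces that describe the geometry. Smooth splines of high order give a high accuracy per unknown, but the system matrix has about $(2p)^dN$ non-zero entries. Here $N$ is the number of unknowns, $p$ the spline order (degree + 1) and $d$ the dimension. An iterative solver only needs products of this matrix with vectors, so one would like to know how the cost of such a product has to grow with $p$.

*Sum factorization* goes back to spectral methods [2] and was brought to Isogeometric Analysis in [3]. Bressan and Takacs [4] applied it globally and on macro-elements. For Gauss quadrature, they assemble the matrix with $O(p^{d+2}N)$ operations and apply it without assembling with $O(p^{d+1}N)$ operations. They conclude that, for this rule, the matrix-free approach saves only a factor $p$. Indeed, any method that visits all Gauss points, or all matrix entries, needs order $p^dN$ operations for smooth splines. Rules adapted to the spline space [5, 6] improve the constant.

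*Weighted quadrature* was introduced by Calabrò, Sangalli and Tani [7]. Its matrix-free version [8] costs $O(pN)$. It applies a different matrix, which is in general not symmetric.

*Interpolation and look-up*, due to Mantzaflaris and Jüttler [9], replaces the coefficients by splines and integrates products of three B-splines exactly. Pan, Jüttler and Giust [10] assemble the resulting matrix with $O(p^{d+1}N)$ operations.

*Low rank methods* [11, 12] apply a sum of $R$ Kronecker products with $O(RpN)$ operations. For the rational coefficients of a stiffness matrix, a small $R$ generally requires a truncation.

*Surrogate matrices*, studied by Drzisga, Keith and Wohlmuth [13], use that on a uniform mesh the entries are smooth functions of the position, and sometimes polynomials. Most entries are then obtained by interpolation. The matrix is still formed.

In this article, we show that the number of Gauss points is not a lower bound for the exact application of the operator. The main results are the following.

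| Matrix | Coefficients | Knots | Cost | Result |
|---|---|---|---|---|
| Gauss | piecewise rational, degree $p^{O(1)}$ | at least $p^\kappa$ equal elements per piece in one direction | $p^\varepsilon N$ | Theorem 4 |
| exact integration | splines, order and size at most those of the trial space | arbitrary | $p^{d/2+1}N$ | Corollary 7 |
| exact integration | as above | arbitrary, with $d\ge2$ and at least $p^\kappa$ unknowns per direction | $p^{d/2+\varepsilon}N$ | Corollary 7 |

The first line covers the usual situation of a fixed NURBS geometry under uniform refinement. It is optimal up to the factor $p^\varepsilon$. The first and third lines are asymptotic statements: they use fast rectangular matrix multiplication, and $\kappa$ is large for small $\varepsilon$. The second line uses only ordinary sum factorization.

Some of the ideas come from other fields. Reducing products of polynomial matrices to products of constant matrices is standard in computer algebra; van der Hoeven [14] treats differential operators in a related way. We apply this reduction to the dependence on the position observed in [13]. In the second algorithm, the splitting into a polynomial and a remainder resembles virtual elements [15], and the square root balance resembles dynamic polynomial multiplication [16].

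Section 2 fixes the setting. The two algorithms are presented in Sections 3 and 4. Section 5 contains lower bounds, and Section 6 the conclusions.

## 2 The bilinear form and its discretization

Let $\Theta$ be a fixed finite set of multi-indices and
$$
a(u,v):=\sum_{\theta,\eta\in\Theta}\int_{[0,1]^d}\mathcal F_{\theta,\eta}\,\partial^\theta u\,\partial^\eta v\,\mathrm d\mathbf x. \tag{1}
$$
Let $\Phi=\Phi_1\otimes\dots\otimes\Phi_d$ be a B-spline basis of order $p\ge2$ on open knot vectors. We write $N_\delta:=\#\Phi_\delta\ge p$ and $N:=N_1\cdots N_d$. Derivatives are taken element by element.

The Galerkin matrix of (1) is denoted by $A$. If the integrals are replaced by a quadrature rule on $(0,1)^d$, mapped affinely to each element, the matrix is denoted by $\mathtt A$. The standard choice is the Gauss rule with $p^d$ nodes.

**Example 1 (NURBS geometry).** Let the domain be parametrized by $\mathbf G=\mathbf C/W$. On each cell of a coarse mesh, $\mathbf C$ and $W>0$ are polynomials of degree less than $p$ in each variable, and the Jacobian is invertible. The Jacobian equals $J/W^2$, where $J:=W\,D\mathbf C-\mathbf C\,\nabla W^\top$. For the functions $u/W$ and $v/W$, the pulled-back Laplace form has the integrand
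$$
\frac{(W\nabla u-u\nabla W)^\top\operatorname{adj}(J)\operatorname{adj}(J)^\top(W\nabla v-v\nabla W)}{W^{2d}\,|\det J|}.
$$
Up to a diagonal scaling by the weights, the NURBS stiffness matrix therefore comes from a form (1). On each cell, the coefficients are quotients of polynomials of degree at most $4dp$ in each variable, with a common denominator.

**Example 2 (Spline coefficients).** The coefficients are splines by construction in [9, 10]. They are also splines for the convective term $\int(\mathbf w\cdot\nabla\mathbf u)\cdot\mathbf v$ of the Navier–Stokes equations on a box, where $\mathbf w$ is a discrete velocity. In this case they vary on the scale of the elements.

The cost $\mathfrak C$ of an algorithm is its number of arithmetic operations on real numbers. Knots and quadrature rules are given data. The constants hidden in $\lesssim$ depend only on $d$, $\Theta$ and the parameters $s$ and $\varepsilon$ below. We use two known results, valid for every $\varepsilon>0$.

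**(T1)** Evaluating a polynomial of degree less than $n$ at $n$ points, and interpolating at $n$ distinct points, both cost $\lesssim n^{1+\varepsilon}$ [17, Chapters 8 and 10].

**(T2)** There is an integer $k=k(\varepsilon)$ such that the product of an $n\times n$ matrix and an $n\times n^k$ matrix costs $\lesssim n^{k+1+\varepsilon}$. This is the theorem of Lotti and Romani [18] that $\omega(1,1,k)-k\to1$, where $\omega(1,1,k)$ is the exponent of this product; see also [19].

By forming batches of $n^k$ vectors, (T2) shows that one $n\times n$ matrix can be applied to $G\ge n^k$ vectors at cost $\lesssim n^{1+\varepsilon}G$.

Our macro-elements are defined by counting knots, always with multiplicity.

**Lemma 1.** *Let $t_1\le\dots\le t_K$ be knots in $(0,1)$ and let $m\ge1$ be an integer. Cutting $[0,1]$ at no more than $K/m$ of these knots yields intervals that each contain at most $m-1$ knots in their interior.*

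*Proof.* Cut at $t_m,t_{2m},\dots$. The knots interior to a resulting interval have consecutive indices, none of which is divisible by $m$. ∎

## 3 Factorization across macro-elements

### 3.1 Assumptions and description of the algorithm

Fix an integer $s\ge1$. Let $[0,1]$ be divided, at knots of $\Phi_1$, into *coarse intervals* $I$. We assume the following.

- **(A1)** *Uniform refinement in one direction.* The knots of $\Phi_1$ interior to $I$ are simple and divide $I$ into $L_I$ elements of equal length.
- **(A2)** *Rational coefficients.* Let $K'$ be any element of the mesh in the directions $2,\dots,d$. In the interior of $I\times K'$, we have $\mathcal F_{\theta,\eta}=P_{\theta,\eta}/Q$ and $Q\neq0$. Here $P_{\theta,\eta}$ and $Q$ are given polynomials of degree at most $p^s$ in each variable, which may depend on $I$ and $K'$.
- **(A3)** *Quadrature.* The rule has at most $p^s$ nodes per element.

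The knots in the other directions are arbitrary, and so are the multiplicities at the endpoints of the coarse intervals.

In each direction $\delta\ge2$, apply Lemma 1 with $m=p$ to the $N_\delta-p$ interior knots. This gives at most $N_\delta/p$ intervals. Each consists of at most $p$ elements and carries at most $2p-1$ B-splines. Let $\mathcal D'$ be a product of such intervals. We call $I\times\mathcal D'$ a *column*, and we treat the columns separately.

Set
$$
n:=(2p)^d,\qquad \Delta:=p^{d+2s}.
$$
Write $I=[\xi,\xi+L_Ih]$ and assume $L_I\ge(\Delta+2)p$. Let $G$ be the largest integer with $(\Delta G+2)p\le L_I$, and put $B:=\Delta G$. The column contains the macro-elements
$$
\mathcal D_b:=[\xi+(b+1)ph,\ \xi+(b+2)ph]\times\mathcal D',\qquad b=0,\dots,B-1.
$$
They cover all but at most $(\Delta+2)p^d$ of its elements. Let $\mathtt A_b$ be the contribution of $\mathcal D_b$ to $\mathtt A$, in local lexicographic numbering and padded with zeros to size $n\times n$.

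**Lemma 2.** *There are a polynomial $q$ and an $n\times n$ polynomial matrix $M$, both of degree at most $\Delta$, such that*
$$
q(b)\ne0\quad\text{and}\quad \mathtt A_b=M(b)/q(b),\qquad b=0,\dots,B-1.
$$
*The coefficients of $q$ and the matrices $M(0),\dots,M(2\Delta-1)$ can be computed at cost $\lesssim p^c$, where $c$ depends only on $d$ and $s$.*

*Proof.* The functions of $\Phi_1$ that are active on $\mathcal D_b$ have the supports $[\xi+ih,\xi+(i+p)h]$ with $bp+1\le i\le(b+2)p-1$. All their knots are interior to $I$, hence simple and equidistant. The local basis and the quadrature nodes of $\mathcal D_b$ are therefore those of $\mathcal D_0$, translated by $bph\,\mathbf e_1$. The weights are unchanged.

Let $\mathbb X$ be the set of nodes in $\mathcal D_0$, with weights $w(\mathbf x)$. By (A3), $\#\mathbb X\le p^{d+s}$. Let $\boldsymbol\phi_\theta(\mathbf x)\in\mathbb R^n$ collect the $\theta$-derivatives of the local basis of $\mathcal D_0$. For $\mathbf x\in\mathbb X$, take the polynomials from (A2) for the box $I\times K'$ containing $\mathbf x$, and define
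$$
Q_{\mathbf x}(y):=Q(\mathbf x+yph\,\mathbf e_1),\qquad
P_{\mathbf x}(y):=w(\mathbf x)\sum_{\theta,\eta}P_{\theta,\eta}(\mathbf x+yph\,\mathbf e_1)\,\boldsymbol\phi_\eta(\mathbf x)\boldsymbol\phi_\theta(\mathbf x)^\top.
$$
Both have degree at most $p^s$ in $y$. For $y=b$, the translated node is interior to the same box. Hence $Q_{\mathbf x}(b)\ne0$ and $\mathtt A_b=\sum_{\mathbf x}P_{\mathbf x}(b)/Q_{\mathbf x}(b)$. The first claim follows with
$$
q:=\prod_{\mathbf x\in\mathbb X}Q_{\mathbf x},\qquad
M:=\sum_{\mathbf x\in\mathbb X}P_{\mathbf x}\prod_{\mathbf x'\ne\mathbf x}Q_{\mathbf x'}.
$$
All degrees, matrix sizes and numbers of terms in these formulas are bounded by fixed powers of $p$. Their direct evaluation gives the second claim. ∎

It remains to compute $M(b)\mathbf u_b$ for all $b$, where $\mathbf u_b\in\mathbb R^n$ is the local coefficient vector on $\mathcal D_b$. Each of these matrices acts on a single vector, so (T2) does not apply yet. We therefore interpolate the *vectors* in groups of $\Delta$ and evaluate all interpolants at the same $2\Delta$ points. At these points, all groups use the same matrices. No smoothness of $b\mapsto\mathbf u_b$ is needed.

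> **Algorithm 1** (Application on a column).
> *Input:* $M(0),\dots,M(2\Delta-1)$ and $\mathbf u_0,\dots,\mathbf u_{B-1}$.
>
> 1. For $g=0,\dots,G-1$, compute the vector polynomial $U_g$ of degree less than $\Delta$ with $U_g(b)=\mathbf u_b$ for $g\Delta\le b<(g+1)\Delta$. Evaluate it at $y=0,\dots,2\Delta-1$.
> 2. For $y=0,\dots,2\Delta-1$, compute the matrix product
> $$[\,V_0(y)\ \cdots\ V_{G-1}(y)\,]:=M(y)\,[\,U_0(y)\ \cdots\ U_{G-1}(y)\,].$$
> 3. For $g=0,\dots,G-1$, interpolate these values by a vector polynomial $V_g$ of degree less than $2\Delta$. Return $\mathbf v_b:=V_g(b)$ for $g\Delta\le b<(g+1)\Delta$.

### 3.2 Complexity analysis

**Lemma 3.** *Algorithm 1 returns $\mathbf v_b=M(b)\mathbf u_b$ for all $b$. If $G\ge n^{k(\varepsilon)}$, its cost is $\lesssim nB\,(n^\varepsilon+\Delta^\varepsilon)$.*

*Proof.* The polynomials $MU_g$ and $V_g$ have degree less than $2\Delta$ and agree at $2\Delta$ points, so they coincide. For $b$ in group $g$, this gives $V_g(b)=M(b)U_g(b)=M(b)\mathbf u_b$.

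Steps 1 and 3 consist of $O(nG)$ scalar interpolations and evaluations of size at most $2\Delta$. By (T1), they cost $\lesssim nG\Delta^{1+\varepsilon}$. By (T2), step 2 costs $\lesssim\Delta n^{1+\varepsilon}G$. Finally, $\Delta G=B$. ∎

The degree $\Delta$ is a large power of $p$, but it enters the cost per macro-element only through $\Delta^\varepsilon$. This is why we can afford to clear all denominators.

**Theorem 4.** *For every $\varepsilon>0$ there is a $\kappa=\kappa(d,s,\varepsilon)$ with the following property. If (A1)–(A3) hold and $L_I\ge p^\kappa$ for all coarse intervals, then $\mathtt A\mathbf u$ can be computed exactly, for any $\mathbf u\in\mathbb R^N$, at cost*
$$
\mathfrak C\lesssim p^\varepsilon N.
$$
*The bound includes all setup, starting from the knots, the quadrature rule and the polynomials in (A2).*

*Proof.* Let $\varepsilon':=\varepsilon/(d+2s)$ and $k:=k(\varepsilon')$. Then $n^{\varepsilon'}+\Delta^{\varepsilon'}\lesssim p^\varepsilon$.

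In each column, we treat the at most $(\Delta+2)p^d$ elements outside the $\mathcal D_b$ by forming and applying their element matrices. Together with the setup from Lemma 2, this costs $\lesssim p^c$ after enlarging $c=c(d,s)$. Choose $\kappa\ge c$ such that
$$
p^\kappa\ge(\Delta n^k+2)p\qquad\text{for all }p\ge2.
$$
Then $G\ge n^k$, and Algorithm 1 costs $\lesssim p^\varepsilon nB$ by Lemma 3.

The numbers $q(b)$ are computed in groups of $\Delta$ by (T1), at cost $\lesssim B\Delta^{\varepsilon'}$. By Lemma 2, $\mathbf v_b/q(b)=\mathtt A_b\mathbf u_b$. Dividing and adding these vectors to the result costs $\lesssim nB$. Since $B\le L_I/p$ and $p^c\le L_I$, the column costs
$$
\lesssim p^\varepsilon nB+p^c\lesssim p^{d-1+\varepsilon}L_I.
$$
There are at most $N_2\cdots N_d/p^{d-1}$ boxes $\mathcal D'$, and $\sum_IL_I\le N_1$. Summing over the columns proves the bound. ∎

**Example 3 (Gauss quadrature on a NURBS patch).** Consider Example 1, and let the mesh of $\Phi$ refine the coarse mesh. Then (A2) and (A3) hold for the Gauss rule with an $s$ depending only on $d$. Suppose that each coarse knot span in the first direction is divided by simple knots into at least $p^\kappa$ equal parts. Then the stiffness matrix is applied with $O(p^\varepsilon N)$ operations. It is the same matrix for which [4] obtains $O(p^{d+1}N)$. Multipatch domains are treated patch by patch.

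**Remark 1.** If all denominators $Q$ are constant, the Gauss rule with $(p^s+p)^d$ nodes integrates (1) exactly. After enlarging $s$, Theorem 4 thus also applies to $A$.

**Remark 2.** Steps 1 and 3 extrapolate and are badly conditioned, so Theorem 4 is a statement about exact arithmetic. The same idea has a well-conditioned form for a trigonometric matrix polynomial $M(z)=\sum_{|j|\le\Delta}M_jz^j$ at the points $z_b=e^{2\pi\mathrm ib/B}$. Take the residue classes modulo $G$ as groups, and the $3\Delta$-th roots of unity as common points. These determine $MU_g$, whose frequencies lie in $\{-\Delta,\dots,2\Delta-1\}$.

Steps 1 and 3 then consist of discrete Fourier transforms and phase factors. In root mean square norms, step 1 is an isometry. Step 3 has norm $\sqrt3$, because the frequencies coincide in triples on each group. For general smooth coefficients this variant involves an approximation, which we do not analyze.

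## 4 Sum factorization without quadrature points

We now allow arbitrary knots and assume that the $\mathcal F_{\theta,\eta}$ are tensor-product splines of order at most $p$. Their knots need not be related to those of $\Phi$.

The derivative $\partial^\theta u$ is a spline of no higher order with no additional knots, and its B-spline coefficients are obtained with $O(N)$ operations. Derivatives of the test function are handled by the transposed maps. It therefore suffices to consider
$$
T(f,u,v):=\int_{[0,1]^d}f\,u\,v\,\mathrm d\mathbf x
$$
on three tensor-product spline spaces $S^1,S^2,S^3$ of order at most $p$. Given $f$ and $u$, we have to compute $T(f,u,\psi)$ for all B-splines $\psi$ of $S^3$.

A quadrature rule writes $T$ as a sum of products of point values. Sum factorization only needs that the factors are linear functionals. Admitting other functionals reduces the number of terms.

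### 4.1 The univariate decomposition

Norms of functionals are taken with respect to the $L^\infty$ norm.

**Lemma 5.** *Let $S_1,S_2,S_3$ be spline spaces of order at most $p$ on an interval $\mathcal D$, with $k_1,k_2,k_3$ interior knots. There are linear functionals $\alpha_r,\beta_r,\gamma_r$ on these spaces such that*
$$
\int_{\mathcal D}fuv\,\mathrm dx=\sum_{r=1}^R\alpha_r(f)\,\beta_r(u)\,\gamma_r(v),\qquad R=2p-1+k_1k_2+k_1k_3+k_2k_3. \tag{2}
$$
*If all $k_i\le\sqrt p$, then $R\le5p$ and $\sum_r\|\alpha_r\|\,\|\beta_r\|\,\|\gamma_r\|\le10p^2|\mathcal D|$.*

*Proof.* By scaling, assume $|\mathcal D|=1$. Let $\Pi$ be the $L^2(\mathcal D)$-orthogonal projection onto the polynomials of degree at most $2p-2$. Let $(x_j,w_j)$ be the Gauss rule on the whole of $\mathcal D$ with $2p-1$ nodes. It is exact up to degree $4p-3$. Define the symmetric trilinear form
$$
E(f,u,v):=\int_{\mathcal D}fuv\,\mathrm dx-\sum_jw_j\,(\Pi f)(x_j)\,(\Pi u)(x_j)\,(\Pi v)(x_j). \tag{3}
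$$
If $u$ and $v$ are polynomials of degree less than $p$, the sum equals $\int(\Pi f)uv$. This equals $\int fuv$, since $uv$ has degree at most $2p-2$. By symmetry, $E$ vanishes whenever two of its arguments are such polynomials.

Let $Z_i$ be the $L^2$-orthogonal complement in $S_i$ of the polynomials contained in $S_i$. It has dimension $k_i$. Write $f=f_0+f_1$ with $f_0$ a polynomial and $f_1\in Z_1$, and split $u$ and $v$ in the same way. Discarding the terms with at least two polynomial arguments gives
$$
E(f,u,v)=E(f,u_1,v_1)+E(f_1,u_0,v_1)+E(f_1,u_1,v_0). \tag{4}
$$
With orthonormal bases $(z_a)$ of $Z_2$ and $(z'_b)$ of $Z_3$, the first term is
$$
\sum_{a=1}^{k_2}\sum_{b=1}^{k_3}E(f,z_a,z'_b)\,(u,z_a)_{L^2}\,(v,z'_b)_{L^2}.
$$
This is a sum of $k_2k_3$ products of three functionals. The other two terms give $k_1k_3$ and $k_1k_2$ products. Adding the $2p-1$ products in (3) proves (2).

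For the norms, recall that a polynomial $g$ of degree less than $l$ satisfies $\|g\|_\infty\le l\|g\|_2$, by expansion in Legendre polynomials. Moreover, $\sum_jw_j(\Pi g)(x_j)^2=\|\Pi g\|_2^2\le\|g\|_2^2$ for every $g$. Hence $g\mapsto(\Pi g)(x_j)$ has norm at most $\min\{2p-1,w_j^{-1/2}\}$. Each product in (3) therefore contributes at most $2p-1$.

For $\|z\|_2=\|z'\|_2=1$, the Cauchy–Schwarz inequality gives
$$
|E(g,z,z')|\le\|g\|_\infty+\|\Pi g\|_\infty.
$$
For $g=f$, this is at most $2p\|f\|_\infty$. For $g=u_0=\Pi u_0$, it is at most $2p\|u_0\|_2\le2p\|u\|_\infty$, and likewise for $v_0$. The functionals $(\cdot,z)_{L^2}$ have norm at most one. Thus each of the at most $3p$ products from (4) contributes at most $2p$. The total is at most $4p^2+6p^2$. ∎

**Example 4.** Let the three spaces coincide, with simple knots and $m$ elements in $\mathcal D$. The arrays $e_{ab}:=E(g,z_a,z_b)$ are then symmetric, and
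$$
\sum_{a,b}e_{ab}u_av_b=\sum_{a<b}e_{ab}(u_a+u_b)(v_a+v_b)+\sum_a\Big(e_{aa}-\sum_{b\ne a}e_{ab}\Big)u_av_a.
$$
So $2p-1+3m(m-1)/2$ terms suffice. For the best $m$, this is asymptotically $2\sqrt{3p}$ terms per element. The table compares the counts per element for exact integration of $fuv$. The row for generalized Gauss rules assumes that each node accounts for two dimensions of the product space.

| $p$ | 4 | 8 | 12 | 16 | 20 |
|---|---|---|---|---|---|
| element-wise Gauss | 5 | 11 | 17 | 23 | 29 |
| generalized Gauss | 3.5 | 7.5 | 11.5 | 15.5 | 19.5 |
| this decomposition | 5 | 8 | 10.25 | 12.2 | 13.8 |
| value of $m$ | 2 | 3 | 4 | 5 | 5 |

### 4.2 The algorithm and its complexity

Suppose that each direction $\delta$ is divided into at most $\nu_\delta$ intervals, each containing in its interior at most $\sqrt p$ knots of each of the three spaces. Put $\nu:=\nu_1\cdots\nu_d$.

Apply Lemma 5 on every interval. Let $X^1_\delta$, $X^2_\delta$ and $X^3_\delta$ be the matrices whose rows contain the values of the functionals $\alpha_r$, $\beta_r$ and $\gamma_r$ on the univariate B-splines. They take the place of the tables of B-spline values in [4]. They depend only on the knots, and we regard them as given. Computing them requires Gram–Schmidt orthogonalization and integration, at a cost polynomial in $p$ per interval.

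> **Algorithm 2** (Sum factorization with functionals).
> *Input:* the coefficient vectors $\mathbf f$ and $\mathbf u$.
>
> 1. Compute $\mathbf a:=(X^1_1\otimes\dots\otimes X^1_d)\,\mathbf f$ and $\mathbf b:=(X^2_1\otimes\dots\otimes X^2_d)\,\mathbf u$, one direction at a time.
> 2. Compute the entry-wise product $\mathbf c$ of $\mathbf a$ and $\mathbf b$.
> 3. Return $(X^3_1\otimes\dots\otimes X^3_d)^\top\mathbf c$, again computed one direction at a time.

**Theorem 6.** *Under these assumptions, $T$ is a sum of at most $(5p)^d\nu$ products of three linear functionals. Algorithm 2 returns all values $T(f,u,\psi)$ at cost $\mathfrak C\lesssim p^{d+1}\nu$. For every $\varepsilon>0$ there is a $\kappa$ such that the cost can be reduced to $\mathfrak C\lesssim p^{d+\varepsilon}\nu$ if $d\ge2$ and all $\nu_\delta\ge p^\kappa$.*

*Proof.* For tensor-product B-splines, $T$ is a product of $d$ univariate integrals. In each of them, insert (2), summed over the intervals. By trilinearity, this gives the decomposition and the correctness of the algorithm.

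Each $X^i_\delta$ consists of at most $\nu_\delta$ blocks of rows. A block has at most $5p$ rows and at most $p+\sqrt p\le2p$ non-zero columns. All arrays in the algorithm therefore have extent at most $5p\nu_\delta$ in direction $\delta$.

A sweep in direction $\delta$ applies each block, or its transpose, to at most $G_\delta:=\prod_{j\ne\delta}5p\nu_j$ vectors. It costs $\lesssim\nu_\delta p^2G_\delta\lesssim p^{d+1}\nu$. Step 2 and the accumulation of the block results cost $\lesssim p^d\nu$.

For the last claim, pad each block to size $5p\times5p$ and the number of vectors to $G_\delta$. If $d\ge2$ and $\kappa$ is large enough, then $G_\delta\ge(5p)^{k(\varepsilon)}$. By (T2), the sweep then costs $\lesssim\nu_\delta p^{1+\varepsilon}G_\delta\lesssim p^{d+\varepsilon}\nu$. ∎

**Corollary 7.** *Let each $\mathcal F_{\theta,\eta}$ belong to a tensor-product spline space of order at most $p$ with at most $N_\delta$ B-splines in direction $\delta$. All knots may be arbitrary. Given the univariate tables, $A\mathbf u$ can be computed exactly from $\mathbf u$ and the B-spline coefficients of the $\mathcal F_{\theta,\eta}$ at cost*
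$$
\mathfrak C\lesssim p^{d/2+1}N.
$$
*Each term of (1) uses a decomposition with at most $(20\sqrt p)^dN$ products. For every $\varepsilon>0$ there is a $\kappa$ such that $\mathfrak C\lesssim p^{d/2+\varepsilon}N$ if $d\ge2$ and all $N_\delta\ge p^\kappa$.*

*Proof.* In each direction, apply Lemma 1 with $m=\lceil\sqrt p\,\rceil$ to each of the three spaces, and use all resulting cuts. This gives at most $1+3N_\delta/\sqrt p\le4N_\delta/\sqrt p$ intervals. Each contains fewer than $\sqrt p$ interior knots of each space. Now apply Theorem 6 with $\nu_\delta=\lfloor4N_\delta/\sqrt p\rfloor$, increasing $\kappa$ by one. ∎

**Remark 3.** The cancellation in Algorithm 2 is bounded independently of the knots. B-splines are non-negative and sum to one, so the absolute sum of a row of $X^i_\delta$ is at most the norm of its functional. Suppose the algorithm is run with all table entries and inputs replaced by their absolute values. By Lemma 5, the output has $\ell^1$ norm at most
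$$
(10p^2)^d\,\|\mathbf f\|_\infty\|\mathbf u\|_\infty.
$$
This is the quantity that governs the standard rounding error bound for ordinary matrix products. For a quadrature rule with positive weights, the corresponding factor is one.

## 5 Lower bounds

In this section, $\Phi$ has simple interior knots and $K_\delta\ge3p$ elements in direction $\delta$. Thus $K_\delta\le N_\delta\le2K_\delta$. Let $S:=\operatorname{span}\Phi$, and let $S\cdot S$ be the span of all products of two functions in $S$. Put $r:=\lfloor p/3\rfloor$. Let $\mathbb Q_l$ denote the polynomials of degree at most $l$ in each variable.

**Lemma 8.** *We have $\dim(S\cdot S)\ge p^dK_1\cdots K_d$. For every block of $3\times\dots\times3$ elements, there is a continuous function $\chi\ge0$, $\chi\ne0$, that vanishes outside the interior of the block and satisfies $\chi\,\mathbb Q_{2r}\subset S\cdot S$.*

*Proof.* By taking tensor products, it suffices to consider $d=1$. The space $S$ contains the polynomials of degree less than $p$, and $(x-t)_+^{p-1}$ for each interior knot $t$. Thus $S\cdot S$ contains the polynomials of degree at most $2p-2$ and the functions $(x-t)_+^j$ with $p-1\le j\le2p-2$. It is therefore the space of all $C^{p-2}$ splines of degree $2p-2$. Its dimension is $2p-1+p(K_1-1)\ge pK_1$.

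Let $\mu:=\lceil p/3\rceil$. A B-spline of degree $p+\mu-2$ has $p+\mu\le4\mu$ knots. We can choose them among the four breakpoints of the block, each with multiplicity at most $\mu$. This B-spline $\chi$ belongs to $C^{p-2}(\mathbb R)$. Since $\mu+2r\le p$, its product with a polynomial of degree at most $2r$ has degree at most $2p-2$. ∎

The first bound shows that the functionals in Section 4 cannot be replaced by point values, even with weights that depend on the test function. The proof follows the classical argument for polynomial cubature.

**Proposition 9.** *Let $\mathbb X\subset[0,1]^d$ be finite, and let $w_\phi(\mathbf x)$ be real weights such that*
$$
\int_{[0,1]^d}fu\phi\,\mathrm d\mathbf x=\sum_{\mathbf x\in\mathbb X}w_\phi(\mathbf x)f(\mathbf x)u(\mathbf x)\qquad\text{for all }f,u\in S,\ \phi\in\Phi.
$$
*Then $\#\mathbb X\gtrsim p^dN$.*

*Proof.* Summing over $\phi$ gives a rule on $\mathbb X$ that is exact on $S\cdot S$. Suppose that the interior of a block contains fewer than $(r+1)^d$ nodes. Then some $g\in\mathbb Q_r\setminus\{0\}$ vanishes at all of them. The function $\chi g^2\in S\cdot S$ vanishes on $\mathbb X$ and has a positive integral, which is a contradiction. There are $\prod_\delta\lfloor K_\delta/3\rfloor$ blocks with disjoint interiors, and $r+1>p/3$. ∎

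The second bound concerns all straight-line programs, that is, all fixed sequences of arithmetic operations. A program may use arbitrary real constants that depend on the coefficient, so preprocessing is free. The proof is a parameter count of the kind found in [20].

**Proposition 10.** *Let $1\le m\le\sqrt p$ be an integer. Let $\mathcal C_m$ be the space of piecewise polynomials of order $p$ on the mesh formed by every $m$-th breakpoint in each direction. For $\mathcal F\in\mathcal C_m$, let $A(\mathcal F)$ be the matrix of $\int\mathcal Fuv$. For almost every $\mathcal F\in\mathcal C_m$, each straight-line program for $\mathbf u\mapsto A(\mathcal F)\mathbf u$ has cost*
$$
\mathfrak C\gtrsim(p/m)^dN.
$$
*For every $\varepsilon>0$ there is a $\kappa$ such that this bound is attained up to a factor $O(p^\varepsilon)$ if $d\ge2$ and all $K_\delta\ge p^\kappa$.*

*Proof.* We first bound the rank $\rho$ of the linear map $\mathcal F\mapsto A(\mathcal F)$. Merge the coarse cells into $\prod_\delta\lfloor K_\delta/(3m)\rfloor$ boxes of $(3m)^d$ elements. Let $\mathcal F$ be given by a polynomial $g\in\mathbb Q_r$ on each box, and by zero elsewhere. If $A(\mathcal F)=0$, then $\mathcal F$ is orthogonal to $S\cdot S$. Testing with $\chi g$, where $\chi$ is supported in one box, gives $\int\chi g^2=0$ and thus $g=0$. The map is therefore injective on this subspace, and
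$$
\rho\ge(r+1)^d\prod_{\delta=1}^d\lfloor K_\delta/(3m)\rfloor\gtrsim(p/m)^dN.
$$

A program with $\mathfrak C$ operations uses at most $2\mathfrak C$ constants. Apart from the values of these constants, there are finitely many programs of that length. For each of them, the constants determine the computed matrix. The matrices it can compute therefore form a semialgebraic set of dimension at most $2\mathfrak C$. If $2\mathfrak C<\rho$, these sets have measure zero in the range of $\mathcal F\mapsto A(\mathcal F)$, and their preimages have measure zero in $\mathcal C_m$. This proves the lower bound.

For the upper bound, apply Theorem 6 to the coarse mesh, with $\nu_\delta=\lceil K_\delta/m\rceil$. Each interval contains at most $m-1$ interior knots of $\Phi_\delta$ and none of the coefficient. ∎

For $m=1$, the cost $p^dN$ cannot be avoided. Some restriction on the coefficient is thus necessary in Theorem 4 and Corollary 7. For $m=\lfloor\sqrt p\rfloor$, the exponent $d/2$ is optimal for the class $\mathcal C_m$.

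**Remark 4.** The saving does not extend to four factors. Regard $\int fguv$ as a bilinear form in $f\otimes g$ and $u\otimes v$. It is the $L^2$ inner product of $fg$ and $uv$, so its rank is $\dim(S\cdot S)$. By Lemma 8, every decomposition into products of four functionals has $\gtrsim p^dN$ terms.

## 6 Conclusions

The cost of applying an isogeometric operator exactly depends on the structure of its coefficients. For generic element-wise polynomial coefficients and maximally smooth splines, order $p^dN$ operations are necessary. For spline coefficients of the order and size of the trial space, on arbitrary knots, $O(p^{d/2+1}N)$ operations suffice, and $O(p^{d/2+\varepsilon}N)$ on fine meshes with $d\ge2$. For a fixed NURBS geometry and a sufficiently fine uniform refinement in one direction, the Gauss matrix itself is applied with $O(p^\varepsilon N)$ operations.

These are operation counts, and we have not implemented the algorithms. The bounds that use (T2) are not meant for practical problem sizes. Algorithm 2 with ordinary matrix products differs from existing sum factorization only in its univariate tables.

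Two questions remain open. We do not know whether Theorem 4 holds without a uniformly refined direction. We also do not know the optimal exponent when the coefficient is itself a maximally smooth spline, a case that Proposition 10 does not cover.

## References

CMAME stands for *Computer Methods in Applied Mechanics and Engineering*.

1. T. J. R. Hughes, J. A. Cottrell, Y. Bazilevs, Isogeometric analysis: CAD, finite elements, NURBS, exact geometry and mesh refinement, CMAME 194 (2005), 4135–4195.
2. S. A. Orszag, Spectral methods for problems in complex geometries, J. Comput. Phys. 37 (1980), 70–92.
3. P. Antolín, A. Buffa, F. Calabrò, M. Martinelli, G. Sangalli, Efficient matrix computation for tensor-product isogeometric analysis: the use of sum factorization, CMAME 285 (2015), 817–828.
4. A. Bressan, S. Takacs, Sum factorization techniques in Isogeometric Analysis, CMAME 352 (2019), 437–460; arXiv:1809.05471.
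5. T. J. R. Hughes, A. Reali, G. Sangalli, Efficient quadrature for NURBS-based isogeometric analysis, CMAME 199 (2010), 301–313.
6. M. Bartoň, V. M. Calo, Gauss–Galerkin quadrature rules for quadratic and cubic spline spaces and their application to isogeometric analysis, arXiv:1602.01200.
7. F. Calabrò, G. Sangalli, M. Tani, Fast formation of isogeometric Galerkin matrices by weighted quadrature, CMAME 316 (2017), 606–622.
8. G. Sangalli, M. Tani, Matrix-free weighted quadrature for a computationally efficient isogeometric $k$-method, CMAME 338 (2018), 117–133.
9. A. Mantzaflaris, B. Jüttler, Integration by interpolation and look-up for Galerkin-based isogeometric analysis, CMAME 284 (2015), 373–400.
10. M. Pan, B. Jüttler, A. Giust, Fast formation of isogeometric Galerkin matrices via integration by interpolation and look-up, CMAME 366 (2020), 113005.
11. A. Mantzaflaris, B. Jüttler, B. N. Khoromskij, U. Langer, Low rank tensor methods in Galerkin-based isogeometric analysis, CMAME 316 (2017), 1062–1085.
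12. T.-C. Riemer, M. Stoll, Projection-based low-rank assembly in IgA, arXiv:2609.01218.
13. D. Drzisga, B. Keith, B. Wohlmuth, The surrogate matrix methodology: low-cost assembly for isogeometric analysis, arXiv:1904.06971.
14. J. van der Hoeven, FFT-like multiplication of linear differential operators, J. Symbolic Comput. 33 (2002), 123–127.
15. L. Beirão da Veiga, F. Brezzi, A. Cangiani, G. Manzini, L. D. Marini, A. Russo, Basic principles of virtual element methods, Math. Models Methods Appl. Sci. 23 (2013), 199–214.
16. J. H. Reif, S. R. Tate, On dynamic algorithms for algebraic problems, J. Algorithms 22 (1997), 347–371.
17. J. von zur Gathen, J. Gerhard, *Modern Computer Algebra*, 3rd ed., Cambridge University Press, 2013.
18. G. Lotti, F. Romani, On the asymptotic complexity of rectangular matrix multiplication, Theoret. Comput. Sci. 23 (1983), 171–185.
19. X. Huang, V. Y. Pan, Fast rectangular matrix multiplication and applications, J. Complexity 14 (1998), 257–299.
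20. P. Bürgisser, M. Clausen, M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.
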